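# SUBLINEAR LIFTS OF POLYHEDRA IN FIXED DIMENSION AND THE PERTURBED PROJECTION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The perturbed projection method for general variational inequalities replaces the constraint set by approximations, typically polytopes with a growing number $N$ of vertices. Each iteration then solves a quadratic program. We show that, in fixed dimension, this program can be written exactly with a sublinear number of variables and constraints. More precisely, for every $n\ge 2$ there is $c_n>0$ such that every polyhedron in $\mathbb R^n$ given by $N$ generators, or by $N$ inequalities, is a linear image of a polyhedron given by equations and $O_n(N^{1-c_n})$ inequalities. Nothing is assumed about the position of the generators or inequalities. The same bound holds for the nonnegative rank of a nonnegative matrix with $N$ rows and rank at most $n+1$. To our knowledge, an $o(N)$ bound for all polytopes was known only in the plane. Our $c_n$ is very small, and we make no claim about running time.

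*Key words and phrases.* Projection method, general variational inequality, extension complexity, nonnegative rank.

## 1. Introduction

Let $C\subset\mathbb R^n$ be nonempty, closed and convex, and let $F,g:\mathbb R^n\to\mathbb R^n$. The general variational inequality of Noor [9] is the problem

$$(1.1)\qquad \text{find } x^*\text{ with } g(x^*)\in C \text{ and } \langle F(x^*),g(x)-g(x^*)\rangle\ge 0 \text{ whenever } g(x)\in C .$$

The perturbed projection method (PPM) of dos Santos and Scheimberg [3] treats (1.1) by projecting, at iteration $k$, onto an inner approximation $C_k$ of $C$. Its purpose is to make the projections easy. In [3, Example 4.1], $C_k$ is the convex hull of more and more boundary points of $C$. A polytope with $N$ vertices, however, gives a quadratic program with $N$ variables. It is natural to ask whether the subproblems must grow this fast.

A *lift of size $r$* of a polyhedron $P\subset\mathbb R^n$ is an affine subspace $\mathcal L\subset\mathbb R^n\times\mathbb R^r$ such that

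$$(1.2)\qquad P=\{w\in\mathbb R^n:\ (w,z)\in\mathcal L\text{ for some } z\ge 0\}.$$

For a polytope of positive dimension, the least such $r$ is its *extension complexity*. Yannakakis [14] identified it with the nonnegative rank of the slack matrix. Our question is therefore whether bounded dimension alone forces the extension complexity to be much smaller than $N$.

In the plane the answer is known. Regular $N$-gons have lifts of size $O(\log N)$ [1], [5], while generic ones need size $\Omega(\sqrt N)$ [5]. The lower bound extends to higher dimensions [10]. For arbitrary polygons, a bound of about $6N/7$ was obtained in [11], [12]. Shitov [13] improved it to $o(N)$ and later to $O(N^{2/3})$. The order $\sqrt N$ is attained for all polygons if one allows a Minkowski difference of two lifted polytopes [2].

Much less is known for $n\ge3$. Kwan, Sauermann and Zhao [6] proved a square-root bound for random polytopes in a ball or on a sphere. They point out that no nontrivial upper bound had been available for any reasonably general class of polytopes in these dimensions, and they suggest that $O_n(\sqrt N)$ might hold for all polytopes. They also show that size $N^{1-o(1)}$ can be necessary in dimension $N^{o(1)}$, so some restriction on the dimension is needed. We know of no earlier $o(N)$ bound even for all three-dimensional polytopes.

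In this work we obtain a power saving in every fixed dimension (Theorem 3.6):

> *For every $n\ge 2$ there are $A_n,c_n>0$ such that every nonempty polyhedron in $\mathbb R^n$ that is generated by $N\ge1$ points and rays, or defined by $N\ge1$ linear inequalities, has a lift of size at most $A_nN^{1-c_n}$.*

The proof gives $c_n\ge 2^{-c_0n^8}$ with an absolute constant $c_0$. It does not determine the best exponent.

Two ideas come from earlier work. One is to remove, one after another, subsets of vertices that have a small lift. The other is to let separated groups of vertices share nonnegative vectors, and to subtract their unwanted contribution elsewhere. Both go back to Shitov [13], and the second was developed in higher dimensions in [6].

The subtraction is possible only if the unwanted contribution is small. In [6] this follows from the curvature of the sphere. For an arbitrary polytope, the slacks can range over arbitrarily many orders of magnitude, in a different way for each facet. Our main task is to control them. We show that, on a large subset, boundedly many reference functions describe the sizes of all linear forms (Lemma 3.1). We then prove a covering result by rank reduction (Proposition 3.3), and construct weights that pass from one reference function to another (Lemma 3.4).

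Section 2 collects the tools. Section 3 constructs the lift and bounds its size. Section 4 applies the result to PPM, and Section 5 contains the conclusions.

## 2. Basic preliminaries

**2.1. Introduction.** This section restates the problem in terms of nonnegative functions and records some facts of discrete geometry. We fix $n\ge2$ and put $d=n+1$. Constants in $O(\cdot)$, and the meaning of "large", depend only on $n$. We write $[K]=\{1,\dots,K\}$ and $y(v)=\langle y,v\rangle$.

**2.2. Lifts and nonnegative functions.** For a finite set $V\subset\mathbb R^d$, let $V^*=\{y: y(v)\ge0\ \forall v\in V\}$.

**Definition 2.1.** We denote by $\rho(V)$ the least $r$ for which there are $r$ nonnegative functions on $V$ whose nonnegative combinations include the restriction to $V$ of every $y\in V^*$.

Indicator functions show that $\rho(V)\le|V|$. Extending functions by zero gives

$$(2.1)\qquad \rho(V)\le\rho(W)+\rho(V\setminus W)\qquad (W\subset V).$$

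The next lemma is the easy direction of the theorem of Yannakakis [14].

**Lemma 2.1.** *Let $P\subset\mathbb R^n$ be a nonempty polyhedron given by $N$ generators or by $N$ inequalities. Then $P$ has a lift of size $\rho(V)$ for some $V\subset\mathbb R^d$ with $|V|\le N$.*

*Proof.* For any finite $V$, Definition 2.1 gives vectors $a_v,b_y\in\mathbb R^{\rho(V)}_+$ with $y(v)=\langle a_v,b_y\rangle$ for $v\in V$ and $y\in V^*$.

In the first case, $P=\{w:(1,w)\in\operatorname{cone}V\}$ with $|V|\le N$. Define $\mathcal L$ by the equations $y((1,w))=\langle z,b_y\rangle$, $y\in V^*$. If $(1,w)=\sum\mu_vv$ with $\mu_v\ge0$, then $z=\sum\mu_va_v$ satisfies them. Conversely, a solution with $z\ge0$ gives $(1,w)\in V^{**}=\operatorname{cone}V$.

In the second case, $P=\{w:(1,w)\in V^*\}$ with $|V|\le N$. Use the equations $\langle v,(1,w)\rangle=\langle a_v,z\rangle$, $v\in V$. For $w\in P$ they hold with $z=b_{(1,w)}$, and any solution with $z\ge0$ has $w\in P$. □

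**2.3. Discrete geometry.** Given finitely many linear forms on $\mathbb R^d$, a *cell* is a maximal set on which each form has a constant sign $+$, $-$ or $0$. The following facts are standard (see [8, Chapter 6]).

**Lemma 2.2.** *A list of $H\ge1$ linear forms on $\mathbb R^d$ has $O(H^d)$ cells. If the list contains the coordinate forms, the closure of each cell is a cone generated by one-dimensional cells, hence by $O(H^d)$ vectors.*

A hyperplane *crosses* a set if it meets the set without containing it. Matoušek's partition theorem [7] states the following. For $2\le s<N$, any $N$ points of $\mathbb R^n$ can be divided into classes of sizes in $[s,2s)$, each enclosed in a relatively open simplex, so that every hyperplane crosses $O((N/s)^{1-1/n})$ of the simplices. The simplices may be unbounded or of lower dimension. We use this consequence.

**Lemma 2.3.** *Let $t=2n(d+1)$. Let $V\subset\{1\}\times\mathbb R^n$ have $N$ points, with $N$ large, and let $K_0\le N^{1/(4n)}$. There are disjoint sets $V_1,\dots,V_{K_0}\subset V$ with $|V_i|\ge N^{1/3}$, and vectors $u_{ij}\in\{1\}\times\mathbb R^n$, $j\in[d]$, such that:*

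*(i) every $v\in V_i$ can be written as $v=\sum_j\theta_j(v)u_{ij}$ with all $\theta_j(v)>0$;*

*(ii) for every $y\in\mathbb R^d$, at most $t$ indices $i$ are such that $y(u_{i1}),\dots,y(u_{id})$ include both a positive and a negative number.*

*Proof.* Apply the partition theorem with $s=\lceil\sqrt N\rceil$. The number of classes has order $\sqrt N$. Intersect the closure of each simplex with a large cube, triangulate the intersection into $O(1)$ relatively open simplices, and keep one that contains the most points of the class. It is bounded, lies in the original simplex, and contains at least $N^{1/3}$ points of the class. Let $u_{i1},\dots,u_{id}$ be its vertices, with repetitions if needed. This gives (i).

If $y$ takes both signs on these vertices, its zero hyperplane crosses the original simplex. For each $y$, this happens for a fraction $O(N^{-1/(2n)})$ of the classes. By Lemma 2.2, only $O(N^{d/2})$ sets of classes arise in this way. Choose $K_0$ distinct classes at random. The probability that $t$ of them lie in one given set is at most
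$$\big(K_0\,O(N^{-1/(2n)})\big)^t=O(N^{-(d+1)/2}).$$
A union bound shows that some choice satisfies (ii). □

A real function $f$ is *monotone across* a sequence of disjoint sets if either $f$ or $-f$ has the following property: its value at $v$ is at most its value at $v'$ whenever $v$ lies in an earlier set than $v'$. The next lemma combines a standard sweep with the Erdős–Szekeres theorem [4], by which a real sequence of length $L$ has a monotone subsequence of length at least $\sqrt L$.

**Lemma 2.4.** *Consider $L$ disjoint finite sets, each with at least $L^ph$ elements, and at most $p$ real functions on their union. One can arrange at least $L^{2^{-p}}$ of the sets in a sequence, and keep $h$ elements of each, so that every function is monotone across the resulting sequence.*

*Proof.* First take one function $f$ and sets of size at least $Lh'$. Scan their union in nondecreasing order of $f$ until $h'$ elements of one set have been met. Keep these elements. Discard the rest of that set and all other scanned elements, and continue. In each round, every remaining set loses fewer than $h'$ elements. We obtain subsets of size $h'$ of all $L$ sets, and an order of these subsets across which $f$ is nondecreasing.

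Do this for each function in turn. We obtain subsets of size at least $h$ and at most $p$ orders. Apply the Erdős–Szekeres theorem once for each order. On the sets that remain, every order agrees with a fixed order or with its reverse. □

## 3. Construction of the lift

**3.1. Introduction.** We first list the requirements on a subset of $V$ that will allow us to save a power. The following constants depend only on $n$:
$$m=d^2,\qquad M=4m^5,\qquad \Lambda=(1+M)^m,\qquad S=2d^5,\qquad \gamma=4^{-S-2}.$$
For positive functions on a finite sequence, we write $f\preceq f'$ if $f'/f$ is nondecreasing along the sequence.

Given an integer $K$, put $h=K^{4d}$ and $\sigma=K^\gamma$. A *regular array of order $K$* is a set
$$W=\{v_{i\nu}: i\in[K],\ \nu\in[h]\}\subset\mathbb R^d$$
of $Kh$ distinct vectors satisfying **G1**–**G3** below. We call $i$ the *row* and $\nu$ the *column* of $v_{i\nu}$.

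**G1.** There are $u_{ij}\in\mathbb R^d$ and $\theta_j(v_{i\nu})>0$, $j\in[d]$, with $v_{i\nu}=\sum_j\theta_j(v_{i\nu})u_{ij}$. Each $y\in\mathbb R^d$ takes both signs on $u_{i1},\dots,u_{id}$ for at most $t$ rows $i$.

**G2.** Put $x_i=(u_{i1},\dots,u_{id})\in\mathbb R^m$. There are positive functions $\phi_1\preceq\dots\preceq\phi_q$ on $1,\dots,K$, with $q\le m$, that have the following property. For every linear map $\Pi:\mathbb R^m\to\mathbb R^m$, the set $[K]$ has a partition into at most $\sigma$ parts, and for each part there are $\kappa\ge0$ and $b\in[q]$ such that
$$(3.1)\qquad \kappa\phi_b(i)\le\|\Pi x_i\|\le M\kappa\phi_b(i)\qquad\text{for all $i$ in that part.}$$

**G3.** The $dq$ functions $\psi_{ja}(v_{i\nu})=\theta_j(v_{i\nu})\phi_a(i)$ can be given positive values at additional symbols $p_0,\dots,p_K$, and listed as $f_1,\dots,f_{dq}$, so that for every $\nu$ we have $f_1\preceq\dots\preceq f_{dq}$ on the sequence
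$$(3.2)\qquad p_0,\ v_{1\nu},\ p_1,\ v_{2\nu},\ \dots,\ v_{K\nu},\ p_K .$$

By **G1**, any $y\in W^*$ is a nonnegative combination of $\theta_1,\dots,\theta_d$ on all but $t$ rows. On an exceptional row we could use $h$ indicator functions, but providing these for every row would cost $Kh$. Instead, we use functions supported on one column and several rows. Requirements **G2** and **G3** will keep their contribution to the other rows below the value of $y$.

**3.2. Extraction of a regular array.** We start with the reference functions in **G2**.

**Lemma 3.1.** *Let $0<\eta<1$. Let $x_i\in\mathbb R^m$, $i\in I_0$, have first coordinate $1$, and assume $|I_0|^{\eta^m}>(m+1)^2$. There are $I\subset I_0$ with $|I|\ge|I_0|^{\eta^m}$ and positive functions $\phi_1,\dots,\phi_q$ on $I$, $q\le m$, with the following property. For every linear $\Pi:\mathbb R^m\to\mathbb R^m$, the set $I$ has a partition into at most $2m^2|I|^\eta$ parts, on each of which (3.1) holds for some $\kappa$ and $b$.*

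*Proof.* Call linear forms $\xi_1,\dots,\xi_q$ *spread on $I$* if they do not vanish at any $x_i$, $i\in I$, and, for $a\ne b$, the values of $|\xi_a(x_i)/\xi_b(x_i)|$ at any two different $i\in I$ differ by a factor of at least $2m^2$.

If $|I|>(m+1)^2$, then $m+1$ forms cannot be spread on $I$. Indeed, they satisfy a nontrivial relation $\sum c_a\xi_a=0$. At each $x_i$, the two terms of largest absolute value are nonzero and within a factor $m$ of each other. The same pair of terms occurs for two different indices $i$. The corresponding quotients differ by a factor of at most $m^2$, a contradiction.

Start with $I=I_0$, $q=1$, and the first coordinate as $\xi_1$. If some form $\xi_{q+1}$ makes $\xi_1,\dots,\xi_{q+1}$ spread on a subset of $I$ of size at least $|I|^\eta$, add this form and pass to the subset. By the previous paragraph, the process stops with $q\le m$ and $|I|\ge|I_0|^{\eta^m}$. Put $\phi_a(i)=|\xi_a(x_i)|$.

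Let $\xi$ be any linear form, and let $I'\subset I$ be a maximal set on which $\xi_1,\dots,\xi_q,\xi$ are spread. Then $|I'|<|I|^\eta$. By maximality, whenever $\xi(x_i)\ne0$ there are $i'\in I'$ and $b\in[q]$ such that $|\xi(x_i)|/\phi_b(i)$ is within a factor $2m^2$ of $|\xi(x_{i'})|/\phi_b(i')$. Thus $I$ splits into at most $1+q|I|^\eta\le2m|I|^\eta$ parts, on each of which
$$\kappa\phi_b(i)\le|\xi(x_i)|\le4m^4\kappa\phi_b(i)$$
for some $b$ and some $\kappa\ge0$.

Given $\Pi$, divide $I$ according to which coordinate of $\Pi x_i$ has the largest absolute value. Then apply the last statement to that coordinate. □

**Proposition 3.2.** *There is $\delta>0$, depending only on $n$, such that every $V\subset\{1\}\times\mathbb R^n$ with a large number $N$ of points contains a regular array of order $K\ge N^\delta$.*

*Proof.* Put $\mu=2^{-d^6}$ and $\eta=\gamma\mu/4$. Apply Lemma 2.3 with $K_0=\lfloor N^{1/(6d^6)}\rfloor$, and then apply Lemma 3.1 to $x_i=(u_{i1},\dots,u_{id})$. For the resulting set $I$, let $K=\lfloor(|I|^\mu-1)/2\rfloor$. For large $N$,
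$$(3.3)\qquad K\ge|I|^{\mu/2}\ge N^\delta,\qquad\text{where }\ \delta=\frac{\mu\,\eta^m}{24d^6}.$$
The number of parts in Lemma 3.1 is therefore at most $2m^2K^{\gamma/2}\le\sigma$.

On $\bigcup_{i\in I}V_i$, consider the $q(d+1)$ positive functions whose values at $v\in V_i$ are $\phi_a(i)$ and $\theta_j(v)\phi_a(i)$. Form one quotient for each unordered pair of them. There are at most $d^6$ quotients. Since
$$|I|^{d^6}K^{4d}\le K_0^{2d^6}\le N^{1/3},$$
Lemma 2.4 gives a sequence of $2K+1$ of the sets, each reduced to $h=K^{4d}$ elements, across which all these quotients are monotone.

Use the sets in even positions as the rows of $W$, renumbered $1,\dots,K$. Take one point from each set in an odd position to obtain $p_0,\dots,p_K$. The relation "$f'/f$ is nondecreasing across the sequence" is transitive, and any two of our functions are comparable under it. We can therefore sort the $\phi_a$ as required in **G2**, and the $\psi_{ja}$ as required in **G3**. Property **G1** and the partitions in **G2** are inherited by subsets. □

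**3.3. Size analysis.** Fix a regular array of large order $K$, and define
$$L_s=\sigma^{2\cdot4^s}\qquad(0\le s\le S).$$
Then $L_0=\sigma^2$, $L_{s+1}=L_s^4$ and $L_S^2=K^{1/4}$.

Given $y\in\mathbb R^d$ and a row $i$, call a row $l$ *$(j,a)$-low* if
$$(3.4)\qquad \Lambda\,\frac{|y(u_{lj})|}{\phi_a(l)}<\frac{|y(u_{ij})|}{\phi_a(i)} .$$
Low rows are those with which row $i$ cannot safely share a function. The following proposition is the main step. Its force lies in the fact that a family of only $L_s$ sets reduces the number of low rows to $O(K/L_s^2)$.

**Proposition 3.3.** *There are families $\mathcal J_0,\dots,\mathcal J_S$ of subsets of $[K]$, with $|\mathcal J_s|\le L_s$, that have the following property. For every $y\in\mathbb R^d$ and $i\in[K]$ there are $s$, a set $J\in\mathcal J_s$ containing $i$, and $a_1,\dots,a_d\in[q]$ such that, for each $j$, the set $J$ contains at most $2K/L_s^2$ rows that are $(j,a_j)$-low.*

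*Proof.* For each linear map $\Pi$, fix a partition as in **G2**, and call its members the $\Pi$-parts.

*Step 1: the families.* A *state* consists of a set $J\subset[K]$ and of linear maps $\Pi_{ja}$ on $\mathbb R^m$, for $j\in[d]$ and $0\le a\le q$, such that $J$ lies in a single $\Pi_{ja}$-part for every $(j,a)$. In the states of level $0$, all maps are the identity and $J$ is one of its parts. We denote by $\mathcal J_s$ the family of sets $J$ occurring in states of level $s$.

We construct at most $L_s$ states of level $s$, by induction. For $s=0$ there are at most $\sigma$. Suppose that level $s<S$ has been constructed. For all $J\in\mathcal J_s$, $y\in\mathbb R^d$, $i\in[K]$, $j\in[d]$ and $a\in[q]$, consider
$$E^-_{ja}=\{l\in J: l<i,\ l\text{ is $(j,a)$-low}\},\qquad E^+_{ja}=\{l\in J: l>i,\ l\text{ is $(j,a)$-low}\}.$$
Call such a set *heavy* if it has more than $K/L_s^2$ elements.

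Condition (3.4) is determined by the signs of two linear forms in $y$. By Lemma 2.2, the number of these sets is $O(L_sK^{d+1})$, and hence at most $K^{d+2}$. A sample of $\lceil(d+3)L_s^2\log K\rceil$ independent uniform rows misses a given heavy set with probability at most $K^{-d-3}$. So there is a set $Z_s$ of $O(L_s^2\log K)$ rows that meets every heavy set.

The states of level $s+1$ are all those obtained from a state of level $s$ by one *move*, defined as follows.

1. Choose $(j,a)$ and $z\in Z_s$ with $\Pi_{ja}x_z\ne0$.
2. Replace $\Pi_{ja}$ by the map $\Pi'$ that applies $\Pi_{ja}$ and then projects orthogonally onto $(\Pi_{ja}x_z)^\perp$. This lowers the rank by one.
3. Intersect $J$ with one of the sets $\{l\ge z\}$ and $\{l\le z\}$, and with one $\Pi'$-part.

The number of new states is $O(L_s\cdot L_s^2\log K\cdot\sigma)$. For large $K$ this is at most $L_s^4=L_{s+1}$, because $L_s\ge\sigma^2$.

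*Step 2: an invariant.* Now fix $y$ and $i$. Let $\xi_j$ be the form on $\mathbb R^m$ that applies $y$ to the $j$-th block, so that $\xi_j(x_l)=y(u_{lj})$. For $0\le a\le q$ put
$$\omega_a(l,l')=\min\big\{\phi_e(l)/\phi_e(l') :\ e\in\{a,a+1\}\cap[q]\big\}.$$
Then $\omega_a(l,l)=1$ and
$$(3.5)\qquad \omega_a(i,l)\,\omega_a(l,z)\le\omega_a(i,z).$$

We follow a sequence of states with $i\in J$, starting at level $0$. We maintain the following condition: if $r$ moves have been made on the pair $(j,a)$, then
$$(3.6)\qquad \omega_a(i,l)\,\big|\xi_j(x_l-\Pi_{ja}x_l)\big|\le\frac{(1+M)^r-1}{\Lambda}\,|\xi_j(x_i)|\qquad\forall\, l\in J .$$
This holds initially. Since each move lowers a rank, $r\le m$. Hence the level never exceeds $d(m+1)m$, which is less than $S$.

Suppose that in the current state, for every $j$, there is $a_j\in[q]$ such that neither $E^-_{ja_j}$ nor $E^+_{ja_j}$ is heavy. Then the conclusion holds. It remains to show that otherwise there is a move preserving $i\in J$ and (3.6).

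*Step 3: choice of the move.* Take $j$ such that, for every $a\in[q]$, at least one of $E^-_{ja}$ and $E^+_{ja}$ is heavy. Let $a$ be the largest index for which $E^-_{ja}$ is heavy, with $a=0$ if there is none. Then $E^-_{ja}$ is heavy if $a\ge1$, and $E^+_{j,a+1}$ is heavy if $a<q$. Write $\Pi=\Pi_{ja}$, $\xi=\xi_j$ and $\omega=\omega_a$.

Low rows exist, so $\xi(x_i)\ne0$. The coefficient on the right of (3.6) is less than $1$, and taking $l=i$ shows that $\Pi x_i\neq0$. Therefore (3.1) holds on $J$ with some $b$ and with $\kappa>0$. In particular, $\Pi x_l\ne0$ for all $l\in J$.

- If $b\le a$, take $z\in Z_s\cap E^-_{ja}$ and keep the rows $l\ge z$.
- If $b\ge a+1$, take $z\in Z_s\cap E^+_{j,a+1}$ and keep the rows $l\le z$.

In both cases $i$ is kept. Since $\phi_1\preceq\dots\preceq\phi_q$, every kept row satisfies $\phi_b(l)/\phi_b(z)\le\omega(l,z)$. Using (3.1) and (3.4), we get
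$$(3.7)\qquad \frac{\|\Pi x_l\|}{\|\Pi x_z\|}\le M\omega(l,z),\qquad\quad \omega(i,z)\,|\xi(x_z)|\le\frac{|\xi(x_i)|}{\Lambda}.$$
Make the move with this $z$, choosing the $\Pi'$-part that contains $i$.

*Step 4: preservation of (3.6).* We have $\Pi x_l-\Pi'x_l=\tau_l\,\Pi x_z$ with $|\tau_l|\le\|\Pi x_l\|/\|\Pi x_z\|$. By (3.5), (3.7), and (3.6) at the row $z$, every kept row satisfies
$$\begin{aligned}
\omega(i,l)\,|\xi(\Pi x_l-\Pi'x_l)|&\le M\,\omega(i,z)\,|\xi(\Pi x_z)|\\
&\le M\,\omega(i,z)\big(|\xi(x_z)|+|\xi(x_z-\Pi x_z)|\big)\\
&\le\frac{M(1+M)^r}{\Lambda}\,|\xi(x_i)|.
\end{aligned}$$
Adding this to (3.6) gives (3.6) for $\Pi'$, with $r+1$ in place of $r$. For the other pairs, the maps are unchanged and $J$ has only decreased. The number of moves is bounded, so we eventually reach the situation described at the end of Step 2. □

The indices $a_1,\dots,a_d$ may differ, and the dominant term of $\sum_j\theta_j(v)|y(u_{ij})|$ may change as $v$ runs through row $i$. The next lemma handles all terms with a single weight.

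For $1\le e_-\le e_+\le dq$, define a positive function $w=w_{e_-e_+}$ along each sequence (3.2) by $w(p_0)=1$ and
$$(3.8)\qquad \frac{w(v_{l\nu})}{w(p_{l-1})}=\frac{f_{e_+}(v_{l\nu})}{f_{e_+}(p_{l-1})},\qquad\quad\frac{w(p_l)}{w(v_{l\nu})}=\frac{f_{e_-}(p_l)}{f_{e_-}(v_{l\nu})}.$$
The auxiliary values $w(p_l)$ depend on $\nu$. We retain only the values on $W$, and call the resulting $O(1)$ functions the *weights*.

**Lemma 3.4.** *Let $c_1,\dots,c_{dq}\ge0$ be not all zero, and let $G=\max_ec_ef_e$. Denote by $e(u)$ the largest index attaining the maximum at $u$. Given $i\in[K]$, put $e_-=e(p_{i-1})$ and $e_+=e(p_i)$. Then $e_-\le e_+$, and the weight $w=w_{e_-e_+}$ satisfies*
$$\frac{G(v_{i\nu})}{w(v_{i\nu})}\le\frac{G(v_{l\nu})}{w(v_{l\nu})}\qquad\forall\, l\in[K],\ \nu\in[h].$$

*Proof.* Fix $\nu$. For a step from $u$ to the next element $u'$ of (3.2), put $\Delta_e=f_e(u')/f_e(u)$. By **G3**, $\Delta_e$ is nondecreasing in $e$. It follows that $e(u)\le e(u')$, and in particular $e_-\le e_+$. The definition of $G$ gives
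$$\Delta_{e(u)}\le G(u')/G(u)\le\Delta_{e(u')}.$$
At each step, $w$ is multiplied by $\Delta_{e_-}$ or by $\Delta_{e_+}$.

At steps ending at or before $p_{i-1}$, the multiplier of $G$ is at most $\Delta_{e_-}$. At the step from $p_{i-1}$ to $v_{i\nu}$ it is at most $\Delta_{e_+}$, which is the multiplier of $w$ there. So $G/w$ is nonincreasing up to $v_{i\nu}$.

At the step from $v_{i\nu}$ to $p_i$, the multiplier of $G$ is at least $\Delta_{e_-}$, which is the multiplier of $w$ there. At all later steps it is at least $\Delta_{e_+}$. So $G/w$ is nondecreasing from $v_{i\nu}$ on. □

We can now carry out the sharing and the subtraction.

**Proposition 3.5.** *A regular array $W$ of large order $K$ satisfies $\rho(W)\le|W|\,K^{-\gamma}$.*

*Proof.* *Step 1: cells.* Consider the coordinate forms in $y$, the forms $y(u_{ij})$, and, for all values of the indices, the forms
$$\Lambda\frac{y(u_{lj})}{\phi_a(l)}\pm\frac{y(u_{ij})}{\phi_a(i)},\qquad\quad\frac{y(u_{ij})}{\phi_a(i)}\psi_{ja}(p_l)\pm\frac{y(u_{ij'})}{\phi_{a'}(i)}\psi_{j'a'}(p_l).$$
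There are $O(K^2)$ of them. By Lemma 2.2 they have $O(K^{2d})$ cells, and the closure of each cell has $O(K^{2d})$ generators.

We only consider cells $\Omega$ that meet $W^*$. Let $X_\Omega$ be the set of rows $i$ such that $y(u_{ij})<0$ on $\Omega$ for some $j$. If $y\in\Omega\cap W^*$ and $i\in X_\Omega$, then $y$ is also positive at some $u_{ij'}$, since the coefficients $\theta_j$ are positive. Hence $|X_\Omega|\le t$.

For $i\in X_\Omega$, apply Proposition 3.3 to $i$ and one point of $\Omega$. We obtain $s$, $J$ and $a_1,\dots,a_d$. The low rows are the same for all $y\in\Omega$. Let $E$ consist of $X_\Omega\setminus\{i\}$ and of the rows of $J$ that are $(j,a_j)$-low for some $j$. Then $i\notin E$ and $|E|\le3dK/L_s^2$.

For $y\in\Omega$, define
$$G=\max_{j\in[d]}\ \frac{|y(u_{ij})|}{\phi_{a_j}(i)}\,\psi_{ja_j}.$$
By **G1**, $y(v_{i\nu})\le d\,G(v_{i\nu})$. If $l\in J\setminus(E\cup\{i\})$, then all $y(u_{lj})$ are nonnegative, and $l$ is not $(j,a_j)$-low for any $j$. Therefore $G(v_{l\nu})\le\Lambda\,y(v_{l\nu})$.

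The maximizing indices of $G$ at $p_{i-1}$ and $p_i$ are constant on $\Omega$. Lemma 3.4 thus gives one weight $w_i$, depending only on $(\Omega,i)$, such that
$$(3.9)\qquad\frac{w_i(v_{l\nu})}{w_i(v_{i\nu})}\,y(v_{i\nu})\le d\Lambda\,y(v_{l\nu})\qquad\forall\, y\in\Omega,\ \ l\in J\setminus(E\cup\{i\}),\ \ \nu\in[h].$$

*Step 2: shared functions.* Put $T=dt\Lambda$ and $R_s=\lceil12dTK/L_s^2\rceil$. A *trial of level $s$* consists of $T$ independent uniform random colorings of $[K]$ with $R_s$ colors. It *serves* a pair $(\Omega,i)$ of level $s$ if the $T$ color classes containing $i$ all avoid $E$, and any two of them meet only in $i$. Since $R_s\ge12dTK^{3/4}$, the probability that it fails to do so is at most
$$\frac{T|E|}{R_s}+\frac{T^2K}{R_s^2}\le\frac12 .$$
There are $O(K^{2d})$ pairs. So we can fix $O(\log K)$ trials of each level such that every pair is served by one of them.

Let $\mathcal B$ consist of all intersections of a set of $\mathcal J_s$ with a color class from a fixed trial of the same level $s$. Then
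$$(3.10)\qquad|\mathcal B|=O\Big(\sum_{s=0}^SL_sR_s\log K\Big)=O\Big(\frac{K\log K}{\sigma^2}\Big).$$
For every pair $(\Omega,i)$ there are $B_{i1},\dots,B_{iT}\in\mathcal B$ that contain $i$, lie in $J\setminus E$, and meet pairwise only in $i$.

For $B\in\mathcal B$, a column $\nu$ and a weight $w$, take the function on $W$ that equals $w$ on $\{v_{l\nu}:l\in B\}$ and vanishes elsewhere. We call these $O(h|\mathcal B|)$ nonnegative functions *shared*.

*Step 3: subtraction.* For each cell $\Omega$, define a linear map $Q_\Omega$ from $\mathbb R^d$ to functions on $W$ by
$$(Q_\Omega y)(v_{l\nu})=\frac1T\sum_{i\in X_\Omega}\ \sum_{\tau=1}^T\mathbf 1[\,l\in B_{i\tau}]\ \frac{w_i(v_{l\nu})}{w_i(v_{i\nu})}\,y(v_{i\nu}).$$
If $y\in W^*$, then $Q_\Omega y$ is a nonnegative combination of shared functions.

We claim that $y-Q_\Omega y\ge0$ on $W$ for every $y\in\Omega$, whether or not $y\in W^*$. A row $l\in X_\Omega$ belongs to all the sets $B_{l\tau}$, and to no $B_{i\tau}$ with $i\neq l$. So $Q_\Omega y=y$ on that row. A row $l\notin X_\Omega$ belongs to at most one $B_{i\tau}$ for each $i$, and $y\ge0$ on it. By (3.9),
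$$(Q_\Omega y)(v_{l\nu})\le\frac{t\,d\Lambda}{T}\,y(v_{l\nu})=y(v_{l\nu}).$$
This proves the claim. By continuity, it also holds on the closure $\overline\Omega$.

For each generator $y'$ of $\overline\Omega$, add the nonnegative function $y'-Q_\Omega y'$ to our list. By linearity, $y-Q_\Omega y$ is a nonnegative combination of these functions for every $y\in\Omega$.

Every $y\in W^*$ lies in some cell $\Omega$, and equals $Q_\Omega y+(y-Q_\Omega y)$ on $W$. By (3.10) and $h=K^{4d}$, we conclude that
$$\rho(W)=O\Big(\frac{hK\log K}{\sigma^2}+K^{4d}\Big)=hK\cdot O\Big(\frac{\log K}{\sigma^2}+\frac1K\Big).$$
For large $K$ this is at most $hK/\sigma$. □

We now obtain the main result.

**Theorem 3.6.** *For every $n\ge2$ there are $A_n,c_n>0$ such that the following statements hold for all $N\ge1$.*

*(a) Every set $V\subset\mathbb R^{n+1}$ of at most $N$ vectors satisfies $\rho(V)\le A_nN^{1-c_n}$.*

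*(b) Every nonempty polyhedron in $\mathbb R^n$ that is generated by $N$ points and rays, or defined by $N$ linear inequalities, has a lift of size at most $A_nN^{1-c_n}$.*

*(c) Every nonnegative matrix with $N$ rows and rank at most $n+1$ is a sum of at most $A_nN^{1-c_n}$ nonnegative matrices of rank one.*

*One can take $c_n\ge2^{-c_0n^8}$, where $c_0$ is an absolute constant.*

*Proof.* Put $c=c_n=\gamma\delta$, so that $c<1/2$. The stated lower bound on $c_n$ follows from (3.3) and the values of $\gamma$, $\mu$ and $\eta$.

First let $V\subset\{1\}\times\mathbb R^n$. By Propositions 3.2 and 3.5, there is $N_0$ with the following property. Any set of $N'\ge N_0$ points of this hyperplane has a nonempty subset $W$ such that
$$\rho(W)\le|W|\,(N')^{-c}\le\sum_{j=N'-|W|+1}^{N'}j^{-c}.$$
Remove such subsets from $V$ until fewer than $N_0$ points remain. By (2.1),
$$\rho(V)\le N_0+\sum_{j=1}^Nj^{-c}\le N_0+2N^{1-c}.$$

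For general $V$, discard the zero vector and choose a linear form that vanishes at no remaining vector. Split $V$ in two according to the sign of this form. The quantity $\rho$ is unchanged by invertible linear maps, by positive rescaling of individual vectors, and by identifying positive multiples. These operations move each of the two parts into $\{1\}\times\mathbb R^n$. Now (2.1) gives (a).

Statement (b) follows from (a) and Lemma 2.1. For (c), write the entries of the matrix as $y_j(v_i)$ with $v_i,y_j\in\mathbb R^{n+1}$, and let $V$ be the set of the $v_i$. Every $y_j$ lies in $V^*$. So all columns are nonnegative combinations of the same $\rho(V)$ nonnegative vectors. □

## 4. Application to the perturbed projection method

We return to (1.1). Let $D$ be symmetric positive definite, $\alpha>0$ and $\lambda_k\in(0,1]$. Denote by $P^D_{C_k}$ the projection onto $C_k$ in the norm $\|w\|_D=\langle w,Dw\rangle^{1/2}$. Iteration $k$ of PPM [3] computes
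$$(4.1)\qquad w^k=P^D_{C_k}\big[g(x^k)-\alpha D^{-1}F(x^k)\big]$$
and chooses $x^{k+1}$ with $g(x^{k+1})=(1-\lambda_k)g(x^k)+\lambda_kw^k$.

**Corollary 4.1.** *Suppose that $C_k\subset\mathbb R^n$ is a nonempty polyhedron given by $N_k\ge1$ generators or inequalities. There are $r_k\le A_nN_k^{1-c_n}$ and an affine subspace $\mathcal L_k\subset\mathbb R^n\times\mathbb R^{r_k}$, depending only on $C_k$, such that the convex quadratic program*
$$(4.2)\qquad\min\Big\{\alpha\langle F(x^k),w\rangle+\tfrac12\|w-g(x^k)\|_D^2\ :\ (w,z)\in\mathcal L_k,\ z\ge0\Big\}$$
*has a solution, and $w=w^k$ in every solution. The program has $n+r_k$ variables, $r_k$ inequalities and at most $n+r_k$ equations.*

*Proof.* Take the lift given by Theorem 3.6(b). The feasible values of $w$ form the set $C_k$. The objective differs by a constant from $\frac12\|w-g(x^k)+\alpha D^{-1}F(x^k)\|_D^2$, whose unique minimizer on $C_k$ is $w^k$. □

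**Remark 4.1.** Replacing (4.1) by (4.2) changes neither the sets $C_k$ nor the iterates. The nesting and accuracy requirements of [3], and the convergence properties of the method, are therefore unaffected. One lift serves for every $F$, $g$, $D$ and $\alpha$.

**Example 4.1.** Let $C$ be any compact convex set, and let $C_k$ be the convex hull of $N_k$ points of $C$. The points may be chosen adaptively, and may accumulate at any speed near a solution or a corner of $C$. Corollary 4.1 applies in every case, and the ratio of the size of (4.2) to $N_k$ tends to zero as $N_k\to\infty$.

## 5. Conclusions

In every fixed dimension, all polyhedra with $N$ generators or $N$ inequalities have lifts whose size is smaller than $N$ by a power of $N$. Equivalently, bounded rank forces a power saving in nonnegative rank. For the perturbed projection method, this gives exact subproblems with sublinearly many variables and constraints, whichever polyhedral approximations are used.

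The result concerns the size of a formulation with real coefficients. We have not shown a saving in the number of nonzero coefficients or in running time, and our constants are too poor for computation. The best exponent in dimension $n$ is at least $1/2$ by [5], [10], and is strictly less than $1$ by Theorem 3.6. Its value is not determined here.
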